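# Exact Cascade Conditions and a Sharp Depth Law for Deep Neural Networks under $\ell_p$ Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahnama, Nguyen and Raff certify a deep network against $\ell_2$ attacks by combining the passivity indices of its layers through a sufficient matrix condition. We replace it with a necessary and sufficient condition, for every $\ell_p$ attack norm. We then determine how fast the cone containing the network's response opens with depth. At the optimal gain, the ratio of its radius to its centre is known to be additive over the layers for $p=2$. For other $p$, the known bound is exponential in depth. We prove that the growth is linear for every $1<p<\infty$. For $p\ge2$, appending a layer adds at most $p-1$ times that layer's ratio, and this constant is optimal. The resulting closed-form indices are exact for $p=1,2,\infty$. For passive layers, their ratio is within a factor $6$ of the best possible, uniformly in $p$ and in depth. We also find the exact growth rate at large depth.

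## 1. Introduction

A deep neural network (DNN) $H=H_n\circ\cdots\circ H_1$ is attacked by adding to its input a perturbation $\Delta_0$ with $\|\Delta_0\|_p\le\epsilon$. This changes the output of layer $l$ by some $\Delta_l$. A compositional certificate restricts $\Delta_n$ using only a few numbers for each layer.

Rahnama, Nguyen and Raff [1] take these numbers to be incremental passivity indices $(\nu_l,\delta_l)$. Their main result [1, Theorem 4] concerns $p=2$. It says that the DNN has indices $(\nu,\delta)$ if a certain matrix $-A$ is quasi-dominant. It does not say which indices are actually implied by the layers, or what happens in other norms.

A pair of indices describes a cone, which has a *gain* $b$ and an *aperture* $k=\sqrt{1-4\nu\delta}$. Gains multiply along a cascade, so the issue is the aperture. At the product gain, the best bounds we know of are

$$k=\sum_l k_l\quad(p=2),\qquad\qquad k=\prod_l(1+k_l)-1\quad(p\ne2).\tag{1}$$

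Our contributions are as follows.

- We characterize all network indices implied by the layer indices, for $1\le p\le\infty$ (Theorem 2). This contains [1, Theorem 4].
- We replace the exponential bound in (1) by a recursion whose value is at most $(p^*-1)\sum_lk_l$, where $p^*=\max\{p,p/(p-1)\}$. For passive layers it is optimal up to a universal factor (Theorems 1 and 3).
- We show that $p^*-1$ is the best constant for one step, and compute the exact rate for many steps (Theorem 4).

## 2. Related work

Conic sectors are due to Zames [2]. A quasi-dominance test for cascades appears in Yu and Antsaklis [3]. Weighted sums of supply rates underlie the secant criterion of Arcak and Sontag [4], which Pates [5] extended to other indices. Scaled relative graphs [6] and performance estimation [7] give exact composition rules. All these cascade results rely on an inner product, and we claim no novelty for exactness at $p=2$.

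A conic map of gain one is an averaged operator [8]. The first rule in (1) is due to Ogura and Yamada [9] and Combettes and Yamada [10]. Huang, Ryu and Yin [11] proved it tight. The closest work outside Hilbert space is by Bërdëllima and Steidl [12], whose Proposition 3.5 gives the second rule in (1). They also prove a polynomial composition rule for the larger class of $\alpha$-firmly nonexpansive maps, but that rule does not yield a cone for the composition.

Our proof of Theorem 2(a) follows the classical principle that the S-procedure is lossless when the joint range is convex [13]. A different non-Euclidean S-lemma is given in [14]. Certificates such as [15, 16] use the full weight matrices, whereas we ask what follows from the indices alone.

## 3. Preliminaries and Motivation

Throughout, $1/p+1/q=1$. For $\delta>0$ and $\nu\delta<1/4$, put

$$k=\sqrt{1-4\nu\delta},\qquad c=\frac1{2\delta},\qquad r=kc,\qquad b=c+r.$$

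The gain $b$ and aperture $k$ determine the indices through

$$\delta=\frac{1+k}{2b},\qquad \nu=\frac{b(1-k)}2.\tag{2}$$

**Definition 1.** A map $H:\mathbb R^d\to\mathbb R^d$ has *$\ell_p$ indices* $(\nu,\delta)$ if every input difference $\Delta u$ and the corresponding output difference $\Delta y$ satisfy
$$\|\Delta y-c\,\Delta u\|_p\le r\|\Delta u\|_p.$$
We call the indices *passive* if $\nu\ge0$, that is, $k\le1$.

For $p<\infty$ the definition reads $\sum_i s_{\nu,\delta}(\Delta u_i,\Delta y_i)\ge0$, where
$$s_{\nu,\delta}(x,y)=\delta\,(r^p|x|^p-|y-cx|^p).$$
At $p=2$ we have $s_{\nu,\delta}(x,y)=xy-\delta y^2-\nu x^2$. This is the incremental passivity property (IIFOFP) used in [1].

**Remark 1.** A residual block $u+F(u)$ with $F$ $r$-Lipschitz has centre $c=1$ and radius $r$. A Leaky ReLU layer with slope $a$ and $\|W-\tau I\|_{p\to p}\le\rho$, $\tau>0$, has $c=\tau(1+a)/2$ and $r=\rho+\tau(1-a)/2$, by the triangle inequality. We do not use [1, Theorem 3]. A bound on $\|W\|$ alone cannot give $\nu\ge0$, as a small negative multiple of $I$ shows.

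**Definition 2.** Fix $p$ and layer indices $(\nu_l,\delta_l)$, with associated $k_l,c_l,r_l,b_l$. A property of the DNN is *guaranteed* if it holds for every width and all layers with these indices.

The layers $H_l=b_lI$ show that no gain below $\prod_lb_l$ is guaranteed. Let
$$k_p^\star=k_p^\star(k_1,\dots,k_n)$$
be the least aperture guaranteed together with gain $\prod_lb_l$. It is finite by (1), and every larger aperture is also guaranteed. By rescaling the signals, we may take all $b_l=1$ when studying $k_p^\star$.

**Lemma 1.**

(a) If $\|x_l-c_lx_{l-1}\|_p\le r_l\|x_{l-1}\|_p$ for all $l$, there are linear layers with the given indices such that $H_lx_{l-1}=x_l$.

(b) A pair of network indices is guaranteed in $\ell_p$ if and only if it is guaranteed in $\ell_q$ with the order of the layers reversed.

*Proof in Appendix A.*

## 4. Theoretical Analysis and Main Results

Theorems 1, 3 and 4 are stated for $p\ge2$. By Lemma 1(b), they cover $p<2$ after replacing $p$ by $q$ and reversing the layers.

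### 4.1 Robustness analysis of one additional layer

**Theorem 1.** For $2\le p\le\infty$ and $\alpha,\beta>0$,
$$k_p^\star(\alpha,\beta)\le\alpha+\beta\min\{1+\alpha,\;p-1\}.$$

*Proof in Appendix B.*

**Remark 2.** The triangle inequality gives the term $1+\alpha$. The new term $p-1$ makes the cost of a layer independent of the aperture already accumulated. The proof works in any real $L_p$ space. It therefore also covers dynamic layers acting on signals in $L_p([0,T];\mathbb R^d)$.

### 4.2 Robustness analysis of the entire network

Write $s_l=s_{\nu_l,\delta_l}$, and define
$$G_k(x,y)=\frac{|x|^p+k\,|y+(y-x)/k|^p}{1+k}-|y|^p.$$

**Theorem 2 (exact cascade condition).**

(a) Let $1\le p<\infty$, and let $s:\mathbb R^2\to\mathbb R$ be positively homogeneous of degree $p$, for example $s=s_{\nu,\delta}$. The inequality $\sum_is(\Delta_{0,i},\Delta_{n,i})\ge0$ is guaranteed if and only if there are $\lambda_1,\dots,\lambda_n\ge0$ with
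$$s(t_0,t_n)\ge\sum_{l=1}^n\lambda_l\,s_l(t_{l-1},t_l)\qquad\text{for all }t\in\mathbb R^{n+1}.\tag{3}$$
If there are no such multipliers, a linear network of width $n+1$ violates the inequality.

(b) For $1<p<\infty$ and $k>0$, we have $k\ge k_p^\star$ if and only if
$$G_k(t_0,t_n)\le\sum_{l=1}^nG_{k_l}(t_{l-1},t_l)\qquad\text{for all }t\in\mathbb R^{n+1}.\tag{4}$$

(c) For $p\in\{1,\infty\}$, centre $c$ and radius $r$ are guaranteed if and only if
$$r\ge\Big|c-\prod_lc_l\Big|+\prod_lb_l-\prod_lc_l.$$

*Proof in Appendix C.*

**Remark 3.** Let $p=2$, $n\ge2$ and $s(x,y)=xy-\delta y^2-\nu x^2$. The matrix in [1, Theorem 4] satisfies
$$-t^TAt=s(t_0,t_n)-\sum_ls_l(t_{l-1},t_l).$$
A symmetric quasi-dominant matrix is positive semidefinite. Hence the hypothesis of that theorem implies (3) with all $\lambda_l=1$.

That hypothesis is strictly more restrictive. Quasi-dominance survives a sign change of the two corner entries, so it also implies
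$$-t_0t_n-\nu t_0^2-\delta t_n^2\ge\sum_ls_l(t_{l-1},t_l).$$
At $t_0=1$, $t_l=c_1\cdots c_l$, the right side is positive. Thus quasi-dominance never certifies a pair with $\nu,\delta\ge0$. Theorem 2 certifies every such pair that is guaranteed.

The next result gives network indices without any optimization.

**Theorem 3 (depth law).** Let $2\le p\le\infty$ and $\bar k=\max_lk_l$. Define
$$K_0=0,\qquad K_l=K_{l-1}+k_l\min\{1+K_{l-1},\;p-1\}.\tag{5}$$
Then
$$\frac{K_n}{4+2\bar k}\;\le\;k_p^\star\;\le\;K_n\;\le\;(p-1)\sum_lk_l.$$
In particular, $K_n/6\le k_p^\star\le K_n$ for passive layers. For $p=2$ and $p=\infty$, we have $k_p^\star=K_n$.

*Proof in Appendix D.*

**Theorem 4 (optimal constants).** Let $2\le p<\infty$.

(a) For every $\beta>0$, $\;k_p^\star(\alpha,\beta)-\alpha\to(p-1)\beta$ as $\alpha\to\infty$.

(b) If $k_1,k_2,\dots$ lie in a compact subset of $(0,\infty)$, then
$$\lim_{n\to\infty}\frac{k_p^\star(k_1,\dots,k_n)}{k_1+\dots+k_n}=C_p:=\frac p{2(p-1)}\,\sup_{t\ne1}\frac{|t|^p-pt+p-1}{\big(|t|^{p/2}\operatorname{sgn}t-1\big)^2}.$$
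Moreover, $p/2\le C_p\le p-1$, and $C_p/(p-1)\to1$ as $p\to\infty$.

*Proof in Appendix E.*

### 4.3 The conic interpretation

The gain bounds the size of the response to an attack. The aperture bounds how far the response can turn away from the attack's direction. This second bound controls invertibility and behaviour under feedback.

**Corollary 1.** Let $b=\prod_lb_l$ and $K=K_n$. The DNN has the indices (2) with $k=K$, so
$$\Big\|\Delta_n-\frac b{1+K}\Delta_0\Big\|_p\le\frac{bK}{1+K}\|\Delta_0\|_p.$$
If $K<1$, then $\nu>0$ and $\|\Delta_n\|_p\ge b\frac{1-K}{1+K}\|\Delta_0\|_p$. If $\tau>0$ and $\tau b(K-1)<K+1$, the feedback equation $u+\tau H(u)=e$ has a unique solution for every $e$, and
$$\|\Delta u\|_p\le\Big(1-\tau b\,\frac{K-1}{K+1}\Big)^{-1}\|\Delta e\|_p.$$

*Proof in Appendix F.*

## 5. A worked example

Take $n$ layers with $(\nu_l,\delta_l)=(0,1)$, as in the secant criterion. Then $b_l=k_l=1$. With $j=\lceil\log_2(p-1)\rceil$, recursion (5) gives
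$$K_n=2^n-1\quad(n\le j),\qquad K_n=2^j-1+(p-1)(n-j)\quad(n\ge j).$$
By Theorem 3, the true aperture also grows exponentially for about $\log_2p$ layers and linearly afterwards.

| Depth | $K_n$, $p=3$ | $K_n$, $p=5$ | $K_n$, $p=17$ | Earlier bound (1) |
|---|---|---|---|---|
| 10 | 19 | 35 | 111 | 1023 |
| 50 | 99 | 195 | 751 | $2^{50}-1$ |

Under unit negative feedback, the small-gain theorem does not apply. Corollary 1 bounds the closed-loop gain by $(K_n+1)/2$. For $p=3$ this equals $n$, whereas (1) gives $2^{n-1}$.

## 6. Conclusion

We characterized the network indices that follow from the layer indices in every $\ell_p$ norm. At the optimal gain, exponential growth of the aperture persists at large depth only for $p=1$ and $p=\infty$. Our closed forms for $1<p<\infty$ concern that gain, and cones with larger gain are decided by (3). We have not optimized the factor $4+2\bar k$.

## Appendix A. Proof of Lemma 1

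(a) If $x_{l-1}=0$, then $x_l=0$ and we take $H_l=c_lI$. Otherwise choose $\xi$ with $\xi^Tx_{l-1}=1$ and $\|\xi\|_q=1/\|x_{l-1}\|_p$. Set
$$H_l=c_lI+(x_l-c_lx_{l-1})\xi^T.$$
Then $H_lx_{l-1}=x_l$ and $\|H_l-c_lI\|_{p\to p}\le r_l$.

(b) By (a), indices are guaranteed if and only if they hold for all linear layers. Transposition exchanges the $\ell_p$ and $\ell_q$ operator norms and reverses products. ∎

## Appendix B. Proof of Theorem 1

Let $\phi(t)=|t|^p$, which is $C^2$ for $2\le p<\infty$. Square brackets denote divided differences, extended by continuity to repeated nodes.

**Lemma 2.** Let $2\le p<\infty$. If $y$ lies between $x$ and $t$, then $\phi[y,t,t]\le(p-1)\,\phi[x,t,t]$.

*Proof.* For $t=0$, use $\phi[x,0,0]=|x|^{p-2}$. Otherwise, evenness and homogeneity let us take $t=1$. Put
$$f(x)=\phi[x,1,1]=\frac{|x|^p-1-p(x-1)}{(x-1)^2}=\int_0^1(1-\tau)\,\phi''(1+\tau(x-1))\,d\tau.$$
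Bernoulli's inequality $|x|^p\ge1+\frac p2(x^2-1)$ gives $f\ge p/2$ everywhere. There are three cases.

- If $|y|\le1$, the integral gives $f(y)\le p(p-1)/2\le(p-1)f(x)$.
- If $y>1$, then $x\ge y$, and the integral gives $f(y)\le f(x)$.
- If $y<-1$, then $x\le y$. Again $f(y)\le f(x)$, because for $v\ge1$,
$$\frac d{dv}f(-v)=\frac{(p-2)(v^p-1)+p(v^{p-1}-v)}{(1+v)^3}\ge0.\qquad∎$$

We now prove the theorem. Normalize the gains to one, and let $x,y,z$ be successive increments. In the $\ell_p$ norm,
$$\|(1+\alpha)y-x\|\le\alpha\|x\|,\qquad\|(1+\beta)z-y\|\le\beta\|y\|.$$
Put
$$\mu=\min\{1+\alpha,p-1\},\qquad\kappa=\alpha+\mu\beta,\qquad\gamma=\frac{\kappa-\beta}{1+\beta}\in(0,\alpha].$$
Then $1+\kappa=(1+\beta)(1+\gamma)$. With $w=y+(y-x)/\gamma$,
$$(1+\kappa)z-x=(1+\gamma)\big((1+\beta)z-y\big)+\gamma w.$$
It therefore suffices to show
$$(1+\gamma)\beta\|y\|+\gamma\|w\|\le\kappa\|x\|.\tag{6}$$
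The two coefficients on the left sum to $\kappa$. If $\mu=1+\alpha$, then $\gamma=\alpha$, so $\|w\|\le\|x\|$. Since also $\|y\|\le\|x\|$, (6) follows.

Suppose instead that $\mu=p-1<1+\alpha$, so $\gamma<\alpha$. Set
$$g(\tau)=\|x+\tau(y-x)\|^p,\qquad\tau_1=1+\frac1\alpha,\qquad\tau_2=1+\frac1\gamma.$$
Thus $1<\tau_1<\tau_2$, and the hypothesis on the first layer says $g[0,\tau_1]\le0$. By Jensen's inequality, it suffices to prove (6) with each norm raised to the power $p$. As $\gamma\tau_2=1+\gamma$, that inequality is
$$\beta\,g[0,1]+g[0,\tau_2]\le0.\tag{7}$$

For one coordinate, let $g_i(\tau)=\phi(x_i+\tau(y_i-x_i))$. Lemma 2 gives $g_i[1,\tau,\tau]\le\mu\,g_i[0,\tau,\tau]$ for $\tau\ge1$. We also have
$$g_i[\sigma,\tau_1,\tau_2]=\frac1{\tau_2-\tau_1}\int_{\tau_1}^{\tau_2}g_i[\sigma,\tau,\tau]\,d\tau.$$
Integrating in $\tau$ and then summing over coordinates yields
$$g[1,\tau_1,\tau_2]\le\mu\,g[0,\tau_1,\tau_2].$$
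Consequently,
$$g[0,1,\tau_1]=\tau_2\,g[0,\tau_1,\tau_2]-(\tau_2-1)\,g[1,\tau_1,\tau_2]\ge\frac{1+\gamma-\mu}\gamma\,g[0,\tau_1,\tau_2].$$
The definition of $\gamma$ gives $\beta(1+\gamma-\mu)=\alpha-\gamma$. Multiplying the last display by $\beta/\alpha=\beta(\tau_1-1)$, we obtain
$$\beta\big(g[0,\tau_1]-g[0,1]\big)\ge(\tau_2-\tau_1)\,g[0,\tau_1,\tau_2]=g[0,\tau_2]-g[0,\tau_1].$$
Hence the left side of (7) is at most $(1+\beta)\,g[0,\tau_1]\le0$. ∎

## Appendix C. Proof of Theorem 2

(a) For sufficiency, apply (3) to each coordinate of $(\Delta_0,\dots,\Delta_n)$ and add.

Conversely, suppose that no linear network of width $n+1$ violates the inequality. Let $\mathcal C\subset\mathbb R^{n+1}$ be the set of finite sums of the vectors
$$\Phi(t)=\big(s(t_0,t_n),\,s_1(t_0,t_1),\dots,s_n(t_{n-1},t_n)\big).$$
By homogeneity, $\mathcal C$ is a convex cone. By Carathéodory's theorem, each of its elements is a sum of at most $n+1$ such vectors.

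The cone misses the open convex set $\mathcal O=\{z:z_0<0,\ z_1,\dots,z_n>0\}$. Otherwise, use the scalar sequences in such a sum as the coordinates of vectors $x_0,\dots,x_n\in\mathbb R^{n+1}$. Lemma 1(a) would then give a violating network.

By separation, some nonzero functional $\lambda_0z_0-\sum_{l\ge1}\lambda_lz_l$ is nonnegative on $\mathcal C$ and nonpositive on $\mathcal O$. The second property forces $\lambda_0,\dots,\lambda_n\ge0$. At $t_0=1$, $t_l=c_1\cdots c_l$, every $s_l$ is positive, so $\lambda_0>0$. Dividing by $\lambda_0$ gives (3).

(b) Normalize the gains to one. The supply for aperture $k$ is then a negative multiple of
$$E_k(x,y)=\frac k{1+k}\big(|y+(y-x)/k|^p-|x|^p\big)=G_k(x,y)+|y|^p-|x|^p.$$
By (a), $k\ge k_p^\star$ if and only if, for some nonnegative multipliers,
$$F(t)=\sum_l\lambda_lE_{k_l}(t_{l-1},t_l)-E_k(t_0,t_n)\ge0\quad\text{for all }t.$$
Since $F(1,\dots,1)=0$, the gradient of $F$ must vanish there. For every aperture, $\nabla E_k(1,1)=(-p,p)$. This forces $\lambda_1=\dots=\lambda_n=1$. The terms $|t_l|^p$ then telescope, and $F\ge0$ becomes (4).

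(c) Write $\hat c_l=c_1\cdots c_l$ and $\hat b_l=b_1\cdots b_l$. In any norm, $\|\Delta_l\|\le\hat b_l\|\Delta_0\|$ and
$$\|\Delta_l-\hat c_l\Delta_0\|\le c_l\|\Delta_{l-1}-\hat c_{l-1}\Delta_0\|+r_l\hat b_{l-1}\|\Delta_0\|.$$
By induction, the left side is at most $(\hat b_l-\hat c_l)\|\Delta_0\|$. This proves sufficiency.

For necessity in $\ell_1$, let $e_0,\dots,e_n$ be the standard basis. Take $x_0=e_0$ and $x_l=c_lx_{l-1}+r_l\|x_{l-1}\|_1e_l$. Then
$$\|x_n-cx_0\|_1=|c-\hat c_n|+\hat b_n-\hat c_n,$$
and Lemma 1(a) applies. Lemma 1(b) gives the case $p=\infty$. ∎

## Appendix D. Proof of Theorem 3

We have $K_1=k_1$, so the upper bounds follow from Theorem 1 by induction. For $p=\infty$, Theorem 2(c) with $c+r=\prod_lb_l$ reduces to $c\le\prod_lc_l$. Hence $k_\infty^\star=\prod_l(1+k_l)-1=K_n$.

For the rest of the proof, let $p<\infty$, $m=p-1$ and $\theta_l=k_l/(1+k_l)$.

**Step 1: a test sequence.** Call $\sum_jE_{k_j}(t_{j-1},t_j)$ the cost of a scalar sequence. We construct sequences from $t_0=0$ to $t_l=1$ of cost $\Theta_l^{-m}$, with $0<\Theta_l<1$. For $l=1$, this holds with $\Theta_1=\theta_1$.

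Given the sequence for $l-1$, define
$$y=\big(1+(1+k_l)(\Theta_{l-1}^{-m}-1)\big)^{-1/m},\qquad\Theta_l=\theta_l+(1-\theta_l)y.\tag{8}$$
Scale that sequence by $y$ and append the point $\Theta_l$. The last step costs $\theta_l(1-y^p)$. Since $(\Theta_{l-1}^{-m}-\theta_l)y^m=1-\theta_l$, the total cost is
$$(\Theta_{l-1}^{-m}-\theta_l)y^p+\theta_l=\Theta_l.$$
Dividing the sequence by $\Theta_l$ completes the construction.

Now $E_k(0,1)=(k/(1+k))^{-m}$. Theorem 2(b), in its form with $E_k$, gives
$$k_p^\star\ge L_n,\qquad\text{where }L_l=\frac{\Theta_l}{1-\Theta_l}.$$
For $m=1$, (8) simplifies to $L_l=L_{l-1}+k_l$. This proves exactness at $p=2$.

**Step 2: the exponential phase.** Let $P_l=\prod_{j\le l}(1+k_j)$ and $\rho=1/(1+k_l)$. From (8), $y\ge\rho^{1/m}\Theta_{l-1}$. As $q=1+1/m$, Bernoulli's inequality gives
$$\Theta_l\ge1-\rho+\rho^q\Theta_{l-1}\ge\frac{1-\rho^q}q+\rho^q\Theta_{l-1}.$$
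This also holds for $l=1$ with $\Theta_0=0$. By induction, $\Theta_l\ge(1-P_l^{-q})/q\ge(1-1/P_l)/q$. Therefore
$$L_l\ge\frac{P_l-1}{1+P_l/m},\qquad\text{and}\qquad1+L_l\ge\frac m2\ \text{ whenever }P_l\ge m.\tag{9}$$

**Step 3: the linear phase.** Fix $l\ge2$. For $1\le u\le1+k_l$, let
$$y(u)=\big(1+u(\Theta_{l-1}^{-m}-1)\big)^{-1/m},\qquad\Psi(u)=\frac u{1-y(u)}.$$
Then $\Psi(1)=1+L_{l-1}$ and $\Psi(1+k_l)=1+L_l$. Put $v=m(1-y)/y$. Since $uy'=-y(1-y^m)/m$,
$$\Psi'=\frac1{1-y}\Big(1-\frac{1-y^m}v\Big).$$
We have $y^m=(1+v/m)^{-m}\ge e^{-v}$. Also $1-e^{-v}\le2v/(2+v)$, which is equivalent to $\tanh(v/2)\le v/2$. Hence
$$\Psi'\ge\frac m{2y+m(1-y)}\ge\frac m{2+m(1-y)}.$$
In particular $\Psi$ increases, so $1-y=u/\Psi\le(1+k_l)/(1+L_{l-1})$. If $P_{l-1}\ge m$, then (9) gives $m(1-y)\le2(1+k_l)$. Integrating over $u$,
$$L_l-L_{l-1}\ge\frac{mk_l}{4+2k_l}\ge\frac{K_l-K_{l-1}}{4+2\bar k}.\tag{10}$$

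**Step 4: joining the phases.** Let $j\ge1$ be the first index with $P_j\ge m$, or $j=n$ if there is none. Then $P_j\le(1+\bar k)m$, and $K_j\le P_j-1$ by (5). So (9) gives $L_j\ge K_j/(2+\bar k)$. Adding (10) for $l>j$ gives $L_n\ge K_n/(4+2\bar k)$. ∎

## Appendix E. Proof of Theorem 4

The error formula for linear interpolation gives
$$G_k(x,y)=\frac{(y-x)^2}k\;\phi\big[x,\,y,\,y+(y-x)/k\big].\tag{11}$$

### Part (a)

Theorem 1 gives the upper bound. Suppose that $\mu\ge0$ and that $k=\alpha+\mu\beta$ is guaranteed for arbitrarily large $\alpha$. We must show $\mu\ge p-1$.

The function $Q(y,\varepsilon)=(y+1)^2\phi[-1,y,y+\varepsilon(y+1)]$ is smooth near $(1,0)$, and $G_k(-1,y)=Q(y,1/k)/k$. From
$$Q(y,0)=1+py^{p-1}+(p-1)y^p$$
we get $Q(1,0)=2p$ and $\partial_yQ(1,0)=2p(p-1)$. For $t=(-1,\,1,\,1+2\beta/\alpha)$, it follows that
$$\alpha^2\big(G_k(t_0,t_2)-G_\alpha(t_0,t_1)\big)\to4p(p-1)\beta-2p\mu\beta,$$
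$$\alpha^2\,G_\beta(t_1,t_2)\to2p(p-1)\beta.$$
By (4), the first limit is at most the second. Hence $\mu\ge p-1$.

### Part (b)

Let $0<\underline k\le k_l\le\bar k$ for all $l$, and put $S_n=\sum_{l\le n}k_l$. We use the classical Mazur map $M(t)=|t|^{p/2}\operatorname{sgn}t$. For $0\le\varepsilon\le1/\underline k$ and $(x,y)\ne(0,0)$, define
$$R(\varepsilon,x,y)=\frac{\phi[x,y,y+\varepsilon(y-x)]}{M[x,y]^2}.$$
By (11),
$$G_k(x,y)=R(1/k,x,y)\,\frac{(M(y)-M(x))^2}k.$$
The function $R$ is positive, continuous, and invariant under multiplying $(x,y)$ by a nonzero number. By compactness, $0<R_-\le R\le R_+<\infty$ for some constants $R_\pm$. Direct evaluation gives
$$R(\varepsilon,x,x)=R_0:=\frac{2(p-1)}p,\qquad\max_{x,y}R(0,x,y)=R_0C_p.$$
Fix $0<\eta<1/8$. By scale invariance and uniform continuity, there is $0<\zeta\le\eta$ such that
$$|R(\varepsilon,x,y)-R_0|\le\eta R_0\quad\text{if }|M(x)|\ge\eta\text{ and }|M(y)-M(x)|\le\zeta.\tag{12}$$
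For a scalar sequence $t$, write $z_l=M(t_l)$ and $Z=z_n-z_0$.

**Lower bound.** Fix endpoints $t_0=x\ne y=t_n$, and choose $z_l-z_{l-1}=k_lZ/S_n$. For large $n$, all these steps have length at most $\zeta$. The steps starting in $(-\eta,\eta)$ have total length at most $3\eta$. Applying (12) to the other steps,
$$\sum_lG_{k_l}(t_{l-1},t_l)\le\frac{Z^2}{S_n}\Big((1+\eta)R_0+\frac{3\eta R_+}{|Z|}\Big).$$
By (4), the left side is at least $R(1/k_p^\star,x,y)Z^2/k_p^\star$. By Theorem 3, $k_p^\star\to\infty$. Letting $n\to\infty$ and then $\eta\to0$ gives
$$\liminf_n\,k_p^\star/S_n\ge R(0,x,y)/R_0.$$
The supremum over $x\ne y$ of the right side is $C_p$.

**Upper bound.** Fix $C>C_p$, and choose $\eta$ so small that $(1-\eta)(1-8\eta)^2>C_p/C$. Put $k=CS_n$. Suppose that (4) fails for arbitrarily large $n$.

A violating sequence has $Z\ne0$, because every $G_{k_l}$ is nonnegative. Scale it so that $\max\{|z_0|,|z_n|\}=1$. For each $l$,
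$$\frac{R_-}{\bar k}(z_l-z_{l-1})^2\le\sum_jG_{k_j}(t_{j-1},t_j)<G_k(t_0,t_n)\le\frac{4R_+}k.$$
So for large $n$ all steps have length at most $\zeta$.

Let $T(z)=\operatorname{sgn}(z)\max\{|z|-2\eta,0\}$. This map is 1-Lipschitz, and it vanishes at both ends of any step starting in $(-\eta,\eta)$. By (12) and Cauchy–Schwarz,
$$\sum_lG_{k_l}(t_{l-1},t_l)\ge(1-\eta)R_0\sum_l\frac{(T(z_l)-T(z_{l-1}))^2}{k_l}\ge(1-\eta)R_0\frac{(T(z_n)-T(z_0))^2}{S_n}.$$

Next, $|T(z_n)-T(z_0)|\ge(1-8\eta)|Z|$. To see this, assume by symmetry that one endpoint is $1$. If the other is at least $2\eta$, then $T$ preserves their distance. Otherwise $|Z|\ge1/2$, and $T$ reduces the distance by at most $4\eta\le8\eta|Z|$.

The right side of (4) is therefore at least $(1-\eta)(1-8\eta)^2R_0Z^2/S_n$. By uniform continuity of $R$, the left side is at most $(C_p+o(1))R_0Z^2/(CS_n)$. For large $n$, this contradicts the violation. Hence $\limsup_nk_p^\star/S_n\le C_p$.

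**Size of $C_p$.** Taking $t=0$ gives $C_p\ge p/2$, and Theorem 3 gives $C_p\le p-1$. Taking $t=-v$ with $0<v<1$ gives $\liminf_{p\to\infty}C_p/(p-1)\ge(1+v)/2$. Now let $v\to1$. ∎

## Appendix F. Proof of Corollary 1

Put $c=b/(1+K)$ and $r=Kc$. By Theorem 3, the map $N=H-cI$ is $r$-Lipschitz. This is the first claim, and the reverse triangle inequality gives the second.

The feedback equation can be written as
$$u=\frac{e-\tau N(u)}{1+\tau c}.$$
The hypothesis on $\tau$ says $\tau r<1+\tau c$, so the right side is a contraction in $u$. There is thus a unique solution, and
$$(1+\tau c-\tau r)\|\Delta u\|_p\le\|\Delta e\|_p.$$
Substituting $r-c=b(K-1)/(K+1)$ finishes the proof. ∎
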